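\documentclass{amsart}

\newtheorem{theorem}{\indent Theorem}
\newtheorem{lemma}{\indent Lemma}

\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title[Admissible weights in the SLLN for induced $L$-statistics]
{On Admissible Weights in the Strong Law of Large Numbers for Induced
$L$-statistics with Dependent Data}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Baklanov proved the strong law for $L$-statistics with arbitrary weights,
under a H\"older moment condition, for stationary ergodic data and for
identically distributed $\varphi$-mixing data with
$\sum\varphi^{1/2}(2^n)<\infty$. We show that both theorems break down
whenever the variable being summed is not a function of the variable being
ranked. For continuous data without ties, under the same moment condition,
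we then ask which weights remain admissible. In the ergodic case a
compactness condition is necessary and sufficient. In the $\varphi$-mixing
case it suffices that the weights have no local periodic component, and we
give finitely dependent counterexamples when such a component persists over
many more than $\sqrt n$ ranks. For stationary absolutely regular data all
weights are admissible, whatever the mixing rate.
\end{abstract}

\maketitle

\section{Introduction}

Let $(X_1,Y_1),(X_2,Y_2),\dots$ be identically distributed random vectors.
Suppose that $X_1$ has a continuous distribution function $F$ and that the
$X_i$ are a.~s. distinct. Denote by $Y_{[n:i]}$ the {\it concomitant} of
the order statistic $X_{n:i}$, that is, the value of $Y$ observed together
with it. We study the {\it induced $L$-statistic}
\begin{equation}\label{L}
L_n=\frac1n\sum_{i=1}^n c_{ni}Y_{[n:i]}
\end{equation}
with nonrandom real weights $c_{ni}$. If $Y_i=h(X_i)$, this is the ordinary
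$L$-statistic with kernel $h$. If $Y_i\in\{0,1\}$, it is a two-sample linear
rank statistic.

For ordinary $L$-statistics, van Zwet \cite{zwet} proved the strong law of
large numbers (SLLN) under a H\"older condition for independent data.
Stationary ergodic data were treated in \cite{aaronson} and \cite{gilat}.
Baklanov \cite{bakl} obtained the SLLN with no regularity of the weights or
of the kernel, both for stationary ergodic sequences and for nonstationary
$\varphi$-mixing sequences satisfying \eqref{rate} below. Statistics
\eqref{L} with independent pairs and weights generated by a fixed function
were studied in \cite{yang} and \cite{grib}. Limit theorems for functionals
of concomitants of weakly dependent data can be found in \cite{chu}. We know
of no earlier result on \eqref{L} with irregular weights and dependent data.

Our purpose is to find how far the two theorems of \cite{bakl} extend beyond
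the case $Y_i=h(X_i)$. For {\it every} other law of $(X_1,Y_1)$ with
$\E|Y_1|<\infty$, each of them fails for some bounded weights, and the two
fail for different reasons. Under the H\"older condition \eqref{H} we prove
the following.

\begin{itemize}
\item The SLLN holds for all stationary ergodic sequences if and only if the
weights form a relatively compact family on the set where $Y$ is not
determined by $X$ (Theorem~1). This excludes the sawtooth weights given as
an example in \cite{bakl}.
\item For $\varphi$-mixing sequences satisfying \eqref{rate} the obstruction
is arithmetic (Theorem~2). The sawtooth weights are admissible, while the
weights $\cos(2\pi\alpha i)$ are admissible exactly when $\alpha$ is
irrational or an integer. For general arrays our necessary and our
sufficient condition do not coincide.
\item If the sequence is both stationary and $\varphi$-mixing, or just
stationary and absolutely regular, all weights are admissible (Theorem~3).
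\end{itemize}

For independent pairs the concomitants are conditionally independent given
the $X_i$ \cite{bhat}, so that for bounded $Y_i$ and $c_{ni}$ the SLLN
follows from \cite{bakl} and Hoeffding's inequality. Under mixing this
property is lost. Approximation by independent blocks does not apply
directly either, since deleting one observation changes the weights of all
larger observations. We overcome this by allowing the ranks to slip, at a
price for each slip.

\section{Notations and Results}

\subsection{Assumptions and notations}
Replacing $X_i$ by $U_i=F(X_i)$ a.~s. does not change $L_n$. We therefore
fix a law $\nu$ on $[0,1]\times\mathbb R$ with uniform first marginal. We
call $Z_i=(U_i,Y_i)$, $i\ge1$, a {\it $\nu$-sequence} if each $Z_i$ has law
$\nu$ and the $U_i$ are a.~s. distinct.

For any array $a=(a_{ni})$ let $a_n(t)=a_{ni}$ for $t\in((i-1)/n,i/n]$,
$1\le i\le n$. We write $\|\cdot\|_q$ for the norm of $L_q[0,1]$ and $|E|$
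for Lebesgue measure, and put $c_{ni}=0$ unless $1\le i\le n$. In all three
theorems we assume condition (ii) of \cite{bakl}:
\begin{equation}\label{H}
\E|Y_1|^p<\infty,\qquad \sup_n\|c_n\|_q<\infty
\qquad(1\le p<\infty,\ 1/p+1/q=1).
\end{equation}
Put
$$
H(t)=\E(Y_1\mid U_1=t),\qquad \xi_i=Y_i-H(U_i),\qquad
\sigma(t)=\E(|\xi_1|\mid U_1=t),
$$
and $\Gamma=\{t:\sigma(t)>0\}$. Thus $|\Gamma|=0$ exactly when $Y_1$ is a
function of $U_1$. The SLLN in question is
\begin{equation}\label{slln}
L_n-\mu_n\to0\quad\mbox{a. s.},\qquad\mbox{where}\quad
\mu_n=\int_0^1c_n(t)H(t)\,dt.
\end{equation}

\subsection{SLLN for stationary ergodic sequences}

\begin{theorem}
Let \eqref{H} hold.

{\rm(a)} If $\{c_n\}$ is relatively compact in $L_1(\Gamma)$, then
\eqref{slln} holds for every stationary ergodic $\nu$-sequence.

{\rm(b)} Otherwise there are $\delta>0$ and a stationary ergodic
$\nu$-sequence such that, along a subsequence,
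$$
\Prob(L_n-\mu_n>\delta)\to1/2,\qquad \Prob(L_n-\mu_n<-\delta)\to1/2 .
$$
In particular, no nonrandom centering yields even the weak law.
\end{theorem}

\textsc{Remark.}
The example in \cite[Section~2.2]{bakl} is a sawtooth in $i$ with period
$2[n^{1/2}]$ and slopes $\pm n^{-1/2}$. There $c_n\to1/2$ and
$|c_n-1/2|\to1/4$ weakly. Hence (b) applies whenever $|\Gamma|>0$.

\subsection{SLLN for $\varphi$-mixing sequences}
Let $\mathcal F_k^l$ be generated by $Z_i$, $k\le i\le l$. Let $\varphi(n)$
be the supremum of $|\Prob(B\mid A)-\Prob(B)|$ over $k\ge1$,
$A\in\mathcal F_1^k$ with $\Prob(A)>0$, and $B\in\mathcal F_{k+n}^\infty$.
As in \cite{bakl}, we do not require stationarity, and we use the condition
\begin{equation}\label{rate}
\sum_{n\ge1}\varphi^{1/2}(2^n)<\infty .
\end{equation}
For a root of unity $\zeta$ and an integer $\ell\ge1$ put
$$
(S_\ell^\zeta c)_{ni}=\frac1\ell\sum_{j=0}^{\ell-1}\zeta^jc_{n,i+j},\qquad
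R_n(\zeta,\ell)=\int_\Gamma|(S_\ell^\zeta c)_n(t)|\,dt .
$$
For $\zeta\ne1$ the number $R_n(\zeta,\ell)$ measures a periodic component
of the weights that keeps its phase over $\ell$ consecutive ranks.

\begin{theorem}
Let \eqref{H} hold.

{\rm(a)} Suppose that
\begin{equation}\label{aper}
\lim_{\ell\to\infty}\limsup_{n\to\infty}R_n(\zeta,\ell)=0
\quad\mbox{for every root of unity }\zeta\ne1 .
\end{equation}
Then \eqref{slln} holds for every $\nu$-sequence satisfying \eqref{rate}.

{\rm(b)} Suppose that $\limsup_nR_n(\zeta,\ell_n)>0$, where $\zeta^d=1$,
$\zeta\neq1$, $\ell_n/\sqrt n\to\infty$ and $\ell_n/n\to0$. Then there is a
$(d-1)$-dependent $\nu$-sequence for which $L_n-\mu_n$ does not tend to zero
in probability.
\end{theorem}

\textsc{Remark.}
Let $|\Gamma|>0$ and $c_{ni}=\cos(2\pi\alpha i)$. Summing geometric
progressions, we see that (a) applies if $\alpha$ is irrational or an
integer, and that (b) applies to every other $\alpha$. In particular, the
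weights $(-1)^i$ fail for a $1$-dependent sequence.

Next, let \eqref{H} hold and $\sum_{i<n}|c_{n,i+1}-c_{ni}|=o(n)$, as for the
sawtooth. Summation by parts gives
$|1-\zeta|R_n(\zeta,\ell)\le2\|c_n\|_1/\ell+o(1)$, so (a) applies. The
weights $(-1)^i$ show that $o(n)$ cannot be replaced by $O(n)$.

Theorem~2 leaves open the weights whose periodic components keep their phase
over a number of ranks that is unbounded but $O(\sqrt n)$.

\subsection{SLLN for stationary mixing sequences}
Let $\beta(n)$ be the supremum over $k$ of the total variation distance
between the joint law of $(Z_i)_{i\le k}$ and $(Z_i)_{i\ge k+n}$ and the
product of their laws. A sequence is {\it absolutely regular} if
$\beta(n)\to0$. Recall that $\beta(n)\le\varphi(n)$.

\begin{theorem}
Let \eqref{H} hold. Then \eqref{slln} holds for every stationary absolutely
regular $\nu$-sequence.
\end{theorem}

By Theorem~1(b), absolute regularity cannot be replaced here by ergodicity.
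By Theorem~2(b), stationarity cannot be dropped even under $1$-dependence.

Theorems 2(a) and 3 rest on the next lemma, which says that the weights may
be shifted against the ranks. It needs no mixing rate and no centering.

\begin{lemma}
Let a $\nu$-sequence be either {\rm(P)} $\varphi$-mixing, or {\rm(S)}
stationary and absolutely regular. Let $\xi_i=f(Z_i)$, where $f$ is any
measurable function with $|f|\le1$. For every $\delta>0$ there is an integer
$D_0\ge1$ such that, for every positive multiple $D$ of $D_0$ and every
nonrandom array $b_{ni}\in[-1,1]$, $i\in\Z$,
$$
\limsup_{n\to\infty}\Big|\frac1n\sum_{i=1}^n(b_{n,i+D}-b_{ni})\,
\xi_{[n:i]}\Big|\le\delta\quad\mbox{a. s.}
$$
In case {\rm(S)} one can take $D_0=1$.
\end{lemma}

\section{Proofs}

\subsection{Preliminary reductions}
Let the $\nu$-sequence be stationary and ergodic, or satisfy \eqref{rate}.
Let $G_n$ be the empirical distribution function of $U_1,\dots,U_n$. We use
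two facts from \cite[Lemmas~1, 3 and Section~3.2]{bakl}. First, the averages
of an integrable function of $Z_i$ converge a.~s. to its mean. Second,
\begin{equation}\label{B}
\|f\circ G_n^{-1}-f\|_p\to0\quad\mbox{a. s. for every }f\in L_p[0,1].
\end{equation}
Condition \eqref{rate} is used only through these facts. By \eqref{B} and
H\"older's inequality,
\begin{equation}\label{B2}
\frac1n\sum_{i=1}^na_{ni}f(U_{n:i})-\int_0^1a_nf\,dt\to0\quad
\mbox{a. s. if }\sup_n\|a_n\|_q<\infty .
\end{equation}
Put $\Lambda_n(a)=n^{-1}\sum_{i=1}^na_{ni}\xi_{[n:i]}$. Taking $f=H$ gives
$L_n-\mu_n=\Lambda_n(c)+o(1)$ a.~s.

{\it Truncation.} To clip a number at level $B$ means to replace it by the
nearest point of $[-B,B]$. Let $Y_i'$ be $Y_i$ clipped at level $B$, and let
$\xi_i'=Y_i'-\E(Y_i'\mid U_i)$. By H\"older's inequality and the first fact,
replacing $\xi_i$ by $\xi'_i$ changes $\limsup|\Lambda_n(c)|$ by at most
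$\sup_n\|c_n\|_q(\E|\xi_1-\xi_1'|^p)^{1/p}$. This tends to zero as
$B\to\infty$. Hence in the proofs of Theorems 1(a), 2(a) and 3 we may assume,
after scaling, that
\begin{equation}\label{bdd}
|\xi_i|\le \mathbf 1_\Gamma(U_i),\qquad \E(\xi_i\mid U_i)=0 .
\end{equation}
Then \eqref{B2} with $f=\mathbf 1_\Gamma$ gives
\begin{equation}\label{Gam}
|\Lambda_n(a)|\le\int_\Gamma|a_n|\,dt+o(1)\quad
\mbox{a. s. if }\sup_n\|a_n\|_q<\infty .
\end{equation}

The counterexamples use the untruncated $\xi_i$ and three observations.

(A) Since $q>1$, a sequence $a_n$ bounded in $L_q$ is uniformly integrable.
So if $\int_\Gamma|a_n|\,dt$ stays away from zero, so does
$\int_0^1|a_n|\sigma\,dt$.

(B) Put $\psi(t,y)=\frac12\{\sgn(y-H(t))-\E(\sgn\xi_1\mid U_1=t)\}$. Then
$|\psi|\le1$. For $w\in[-1,1]$, the measure $(1+w\psi(t,y))\,\nu(dy\mid t)$
is a probability measure with mean $H(t)+w\sigma(t)/2$.

(C) Let $\eta_{n1},\dots,\eta_{nn}$ be conditionally independent given a
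$\sigma$-field $\mathcal G_n$. Suppose that
$n^{-1}\sum_i\Prob(|\eta_{ni}|>x)\le2\Prob(|\eta|>x)$ for all $x$, where
$\E|\eta|^p<\infty$. Then
$$
\frac1n\sum_{i=1}^nc_{ni}\big(\eta_{ni}-\E(\eta_{ni}\mid\mathcal G_n)\big)
\to0\quad\mbox{in probability.}
$$
Indeed, by H\"older's inequality, clipping the $\eta_{ni}$ at a high level
$B$ causes a uniformly small error in mean. After clipping, the variance is
at most $B^2n^{-2}\sum_ic_{ni}^2=O(n^{1/q-1})$.

\subsection{Proof of Theorem 1}
(a) Assume \eqref{bdd}. For fixed $t$, the sum
$n^{-1}\sum_{i\le nt}\xi_{[n:i]}$ differs from
$n^{-1}\sum_{i\le n}\xi_i\mathbf 1\{U_i\le t\}$ by at most $|G_n(t)-t|+1/n$,
so it tends to zero a.~s. Hence $\Lambda_n(a)\to0$ a.~s. if $a_{ni}=f(i/n)$
for a step function $f$. By compactness, finitely many step functions form
an $\eps$-net for $\{c_n\}$ in $L_1(\Gamma)$. Now \eqref{Gam} gives
$\limsup|\Lambda_n(c)|\le\eps$ a.~s.

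(b) Choose a subsequence along which $c_n\to c$ weakly$^*$ in $L_q=L_p^*$
while $\int_\Gamma|c_n-c|\,dt$ stays away from zero. We may also assume that
$s_n=\sgn(c_n-c)\to s$ weakly$^*$ in $L_\infty$. From now on $n$ runs over
this subsequence. Put $w_n=(s_n-s)/2$. Then $|w_n|\le1$ and $w_n\to0$
weakly$^*$. By (A), for some $\delta>0$ and all large $n$,
\begin{equation}\label{tilt}
\int c_nw_n\sigma=\frac12\int|c_n-c|\sigma-\frac12\int(c_n-c)s\sigma
+\int cw_n\sigma\ge4\delta .
\end{equation}

We use a category argument in the manner of \cite{parth}. Let $\mathcal M$
be the set of stationary laws on $([0,1]\times\mathbb R)^{\Z}$ with
one-dimensional marginal $\nu$. It is compact and metrizable in the weak
topology. Its ergodic elements form a $G_\delta$ set: ergodicity means that,
for each function in a suitable countable family of bounded continuous
functions, the variances of its ergodic averages have infimum zero. They are
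also dense. Indeed, concatenate independent blocks of length $k$ from
$P\in\mathcal M$ and shift by a uniform element of $\{1,\dots,k\}$. This
gives ergodic elements of $\mathcal M$ that tend to $P$.

Let $E_n^\pm$ be the set of sequences for which $U_1,\dots,U_n$ are distinct
and $\pm(L_n-\mu_n)>\delta$. These sets are open. Therefore
$$
\mathcal O_k=\{P\in\mathcal M:\ \min(P(E_n^+),P(E_n^-))>1/2-1/k
\ \mbox{ for some }n\ge k\}
$$
is open. Under a law in $\bigcap_k\mathcal O_k$ there are a.~s. no ties, and
the relations in (b) hold. By Baire's theorem it remains to approximate each
ergodic $P\in\mathcal M$ by elements of $\mathcal O_k$.

Fix a sign and put $\nu_n^\pm=(1\pm w_n\psi)\nu$. Let
$\tilde Z_1,\dots,\tilde Z_n$ be independent, where $\tilde Z_i$ has the law
$\nu_n^\pm$ conditioned on its first coordinate lying in $((i-1)/n,i/n]$.
The empirical measure of these points has mean $\nu_n^\pm$, and
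$\nu_n^\pm\to\nu$ weakly because $w_n\to0$ weakly$^*$. By Chebyshev's
inequality the empirical measure tends weakly to $\nu$ in probability. The
same is true for $Z_1,\dots,Z_n$, where $(Z_j)$ has law $P$.

Let $\rho$ be the Euclidean distance clipped at level $1$. The Kantorovich
distance for $\rho$ metrizes weak convergence, and between two empirical
measures of size $n$ it is attained at a permutation. So there are random
permutations $\pi=\pi_n$ with
$$
\E\,\frac1n\sum_{j=1}^n\rho(Z_j,\tilde Z_{\pi(j)})\to0 .
$$
Extend $\pi$ to $\Z$ with period $n$. Let $\tau$ be uniform on
$\{1,\dots,n\}$ and independent of everything else, and let $P_n^\pm$ be the
law of $(\tilde Z_{\pi(\tau+j)})_{j\in\Z}$. It is stationary with marginal
$\nu_n^\pm$. Comparison with $(Z_{\tau+j})_{j\in\Z}$ shows that
$P_n^\pm\to P$.

Under $P_n^\pm$, the first $n$ observations in increasing order of $U$ are
$\tilde Z_1,\dots,\tilde Z_n$. By (B) and (C),
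$$
L_n=\mu_n\pm\frac12\int c_nw_n\sigma+o(1)\quad\mbox{in probability.}
$$
Hence $P_n^\pm(E_n^\pm)\to1$ by \eqref{tilt}. The laws $(P_n^++P_n^-)/2$
have marginal $\nu$, tend to $P$, and lie in $\mathcal O_k$ for large $n$.
Theorem~1 is proved.

\subsection{Proof of Lemma 1}
Write $\gamma=\varphi$ in case (P) and $\gamma=\beta$ in case (S). We start
with a form of Berbee's coupling \cite{berbee}. A similar approximation is
used for $U$-statistics in \cite{aaronson}.

\begin{lemma}
Assume {\rm(P)} or {\rm(S)}. Let $B_1,B_2,\dots$ be successive blocks of $m$
consecutive positive integers, separated by gaps of $g$ integers. On an
extended probability space there are independent vectors $Z^*_{B_j}$,
distributed as $Z_{B_j}=(Z_i)_{i\in B_j}$, such that
$$
\limsup_{k\to\infty}\frac1k\#\{j\le k:Z^*_{B_j}\ne Z_{B_j}\}\le\gamma(g)
\quad\mbox{a. s.}
$$
\end{lemma}

\textsc{Proof} of Lemma~2.
In case (S) extend the sequence to $\Z$. Let $\Delta_j$ be the total
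variation distance between the law of $Z_{B_j}$ and its conditional law
given all $Z_i$ with $i<\min B_j-g$. Couple these two laws maximally, using
a new independent uniform variable for each $j$. This gives $Z^*_{B_j}$
independent of those $Z_i$ and of the earlier uniform variables. Given all
these, a mismatch has probability $\Delta_j$. By the SLLN for bounded
martingale differences, the frequency of mismatches is
$k^{-1}\sum_{j\le k}\Delta_j+o(1)$ a.~s. In case (P),
$\Delta_j\le\varphi(g)$. In case (S) the shift is mixing, so $(\Delta_j)$ is
stationary and ergodic, with mean at most $\beta(g)$. Lemma~2 is proved.

\medskip
Fix $\delta\in(0,1)$. In case (S) put $M=1$. In case (P) choose $g_0$ with
$\varphi(g_0)\le\delta$ and put $M=2g_0+1$. Let $D$ be a positive multiple
of $D_0=M!$, and put $a_{ni}=(b_{n,i+D}-b_{ni})/2$. Since $\delta$ is
arbitrary and $b$ may be replaced by $-b$, it suffices to prove
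\begin{equation}\label{goal}
\limsup_{n\to\infty}\Lambda_n(a)\le22\delta\quad\mbox{a. s.}
\end{equation}

{\it Step 1. A majorant that is stable under insertions and deletions.}
Let $K\ge(2DM/\delta)^2$ be a power of two. Put $Q=K/\delta$ and
$\theta=\delta^3/K$. Choose $A>0$, and then $g$ and $m$, so that
\begin{equation}\label{par}
\sum_{x\in\Z}e^{-\theta A|x|}\le e^{\theta\delta K},\qquad
C_0\Big(2\gamma(g)+\frac gm\Big)\le\delta,\quad\mbox{where }C_0=2Q+A+1 .
\end{equation}
Below, $C$ denotes constants depending only on these parameters.

Let $\bar n$ be the power of two with $n\le\bar n<2n$. Call the dyadic
subintervals of $(0,1]$ of length $K/\bar n$ {\it segments}. A {\it
configuration} is a finite set of points $(u,\xi)\in(0,1]\times[-1,1]$ with
distinct locations $u$. Let $N_I$ be its number of points located in an
interval $I$. For a segment $J$, let $\xi_{J,1},\xi_{J,2},\dots$ be the marks
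of the points in $J$, from left to right. For $r\in\Z$ put
$$
T_J(r)=\sum_{k=1}^{N_J}a_{n,r+k}\,\xi_{J,k},
$$
and let $\bar T_J(r)$ be $T_J(r)$ clipped at level $Q$. Then
$|T_J(r)-\bar T_J(r)|\le(N_J-Q)^+$. For a dyadic interval $I$ made of
segments $J_1<\dots<J_V$ define
$$
\Phi_I(r)=\max_{x\in\Z^V}\sum_{s=1}^V\big(\bar T_{J_s}(r_s)-A|x_s|\big),
\qquad r_s=r+\sum_{t<s}N_{J_t}+\sum_{t\le s}x_t .
$$
Comparison with $x=0$ shows that $|\Phi_I(r)|\le QV$ and that a maximizer
satisfies $\sum_s|x_s|\le2QV/A$.

Adding or deleting a point of $J_s$ changes $\Phi_I(r)$ by at most $2Q+A$.
Indeed, all the $r_t$ are restored by changing $x_{s+1}$ by one (no change
is needed if $s=V$). Consequently one point changes
$$
\Xi=\Phi_{(0,1]}(0)+\sum_J(N_J-Q)^+
$$
by at most $C_0$.

Let $\omega_n=\{(U_i,\xi_i):i\le n\}$. Taking $x=0$ gives
$n\Lambda_n(a)\le\Xi(\omega_n)$. Let $\omega_n^*$ be the configuration formed
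in the same way from the vectors $Z^*_{B_j}$ of Lemma~2 with
$B_j\subset[1,n]$. It is obtained from $\omega_n$ by at most
$(2\gamma(g)+g/m)n+o(n)$ deletions and insertions. By \eqref{par},
\begin{equation}\label{s1}
n\Lambda_n(a)\le\Xi(\omega_n^*)+\delta n+o(n)\quad\mbox{a. s.}
\end{equation}
From now on all functionals are evaluated at $\omega_n^*$.

{\it Step 2. Concentration.}
Let $I$ consist of $V$ segments. Let $\chi_j$ indicate that the $j$-th block
has a point in $I$, and let $p_j=\E\chi_j$. Then $\sum_jp_j\le n|I|\le KV$.
Let $\Phi$ be a functional of the points in $I$ that changes by at most
$C_0$ when one point is added or deleted. Reveal the independent blocks one
at a time. The $j$-th martingale difference of $\Phi$ is at most
$C_0m(\chi_j+p_j)$ in absolute value. So it is bounded by $C$ and has
conditional variance at most $Cp_j$. It follows that
\begin{equation}\label{conc}
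\E e^{\lambda(\Phi-\E\Phi)}\le e^{C\lambda^2V},\qquad0\le\lambda\le1 .
\end{equation}
For $\Phi=\Xi$ and $\lambda=n^{-1/2}$, the Borel--Cantelli lemma gives
\begin{equation}\label{s2}
\Xi\le\E\,\Xi+o(n)\quad\mbox{a. s.}
\end{equation}

{\it Step 3. Reduction to intervals of length $O(1/n)$.}
This step combines subadditivity with concentration, an idea familiar from
the study of longest common subsequences \cite{alex}. Put
$\bar\Phi_I=\sup_r\E\Phi_I(r)$. Let $I$ have $V\ge2$ segments and halves
$I'<I''$. Fix $r$, let $x$ be a maximizer for $\Phi_I(r)$, and put
$\rho=\sum_{s\le V/2}(N_{J_s}+x_s)$. Then $\E|\rho|\le CV$ and
$$
\Phi_I(r)\le\Phi_{I'}(r)+\Phi_{I''}(r+\rho).
$$
For $y\in\Z$ let $F_y=\Phi_{I''}(r+y)-\E\Phi_{I''}(r+y)$. Clearly
$$
\lambda F_\rho\le2\log(1+|\rho|)+\log\sum_{y\in\Z}(1+|y|)^{-2}e^{\lambda F_y}.
$$
Take $\lambda=V^{-1/2}$. Jensen's inequality and \eqref{conc} give
$\E F_\rho\le C\sqrt V\log(2V)$. Therefore
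$$
\bar\Phi_I\le\bar\Phi_{I'}+\bar\Phi_{I''}+C\sqrt V\log(2V).
$$
There are $\bar n/(KV)$ dyadic intervals with $V$ segments, and the sum of
$V^{-1/2}\log(2V)$ over powers of two converges. Hence there is a power of
two $W=W(K)>K$, not depending on $n$, such that for large $n$
\begin{equation}\label{s3}
\bar\Phi_{(0,1]}\le\sum_I\bar\Phi_I+\delta\bar n .
\end{equation}
Here $I$ runs over the dyadic intervals of length $W/\bar n$, which we call
{\it windows}.

{\it Step 4. The bound in one window.}
The points of one block lying in one window form a {\it cluster}, provided
there are any. A cluster is {\it good} if it has at most $M$ points and lies
in a single segment, and {\it bad} otherwise. Write $N_I=N_I'+N_I''$, where
$N'_I$ counts points of good clusters and $N_I''$ points of bad ones. For a
segment $J$, the count $N'_J$ has mean at most $K$ and variance at most
$MK\le K^2$. So
\begin{equation}\label{clip}
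(N_J-Q)^+\le N_J''+\frac{(N_J')^2}{4Q},\qquad
\E\frac{(N_J')^2}{4Q}\le\delta K .
\end{equation}
We claim that, uniformly over windows $I$,
\begin{equation}\label{s4}
\bar\Phi_I\le4\delta W+2\E N_I''+o(1).
\end{equation}

The $j$-th block produces a cluster in $I$ with probability
$p_j\le mW/\bar n$. Let it instead produce a Poisson number, with mean
$p_j$, of independent clusters with the same conditional law. This changes
the law of the configuration in $I$ by at most $\sum_jp_j^2=O(1/n)$ in total
variation. It preserves the expected numbers of good and bad points in every
interval, and it preserves \eqref{clip}. Since $|\Phi_I|\le QW/K$, it
suffices to prove \eqref{s4} when the clusters in $I$ form a Poisson
process. The good clusters in different segments are then independent of
each other and of the $\sigma$-field $\mathcal B$ generated by the bad
clusters.

Fix a segment $J\subset I$. For $u\in J$ let $\eta(u)$ be the number of good
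points of $J$ to the left of $u$, and let $\kappa(u)=\E\eta(u)$. The function
$\kappa$ is continuous and at most $K$. We have
$\eta(u)=\sum_{s=1}^Ms\eta_s$, where $\eta_s$ counts the good clusters in
$J$ with exactly $s$ points to the left of $u$. The $\eta_s$ are independent
Poisson variables, and one of them has mean at least $\kappa(u)/M^2$.

By unimodality, the total variation distance between a Poisson law with mean
$v$ and its shift by one equals its largest atom, which is at most
$v^{-1/2}$. Every $s\le M$ divides $D$. So the laws of $\eta(u)$ and
$\eta(u)+D$ are at distance at most $DM\kappa(u)^{-1/2}$. By the definition
of $a$,
$$
|\E a_{n,y+\eta(u)}|\le DM\kappa(u)^{-1/2}\quad\mbox{for all }y\in\Z .
$$

In $T_J(r)$, a good point at $u$ has the coefficient $a_{n,y+\eta}$. Here
$y$ is determined by $r$, $\mathcal B$ and the point's own cluster, while
$\eta$ counts the points of the other good clusters of $J$ to the left of
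$u$. By the Mecke formula \cite[Theorem~4.1]{last}, when we take the
expectation of a sum over the clusters of a Poisson process, the other
clusters may be replaced by an independent copy of the whole process. Hence
the good points contribute to $\E(T_J(r)\mid\mathcal B)$ at most
$$
DM\int_J\kappa^{-1/2}\,d\kappa\le2DM\sqrt K\le\delta K .
$$
The bad points contribute at most $N''_J$. With \eqref{clip} we obtain
$\E(\bar T_J(r)\mid\mathcal B)\le2\delta K+2N_J''$. Since
$\theta Q^2=\delta K$, Hoeffding's lemma gives
\begin{equation}\label{mgf}
\E\big(e^{\theta\bar T_J(r)}\mid\mathcal B\big)
\le e^{\theta(3\delta K+2N_J'')}\quad\mbox{for all }r\in\Z .
\end{equation}

For fixed $x$, the index $r_s$ is determined by $\mathcal B$ and the good
clusters in $J_1,\dots,J_{s-1}$. Bound the maximum in $e^{\theta\Phi_I(r)}$
by the sum over $x$, and apply \eqref{mgf} to $J_V,\dots,J_1$ in turn, where
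$V=W/K$. Summing over $x$ by means of \eqref{par} yields
$$
\E\big(e^{\theta\Phi_I(r)}\mid\mathcal B\big)\le e^{\theta(4\delta W+2N_I'')}.
$$
Jensen's inequality now proves \eqref{s4}.

Return to $\omega_n^*$ and write $N''=N''_{(0,1]}$. By \eqref{s3},
\eqref{clip} and \eqref{s4}, $\E\,\Xi\le6\delta\bar n+3\E N''+o(n)$.
Together with \eqref{s1} and \eqref{s2} this gives, for each admissible $K$,
\begin{equation}\label{s5}
\Lambda_n(a)\le13\delta+3\,\E N''/n+o(1)\quad\mbox{a. s.}
\end{equation}

{\it Step 5. Bad clusters are rare.}
Each starred block has the law of the original block, so $\E N''$ may be
computed from the original sequence. In case (S), a bad cluster has at least
two points. By stationarity and the absence of ties,
$$
\E N''/n\le\Prob\Big(\min_{1\le i<j\le m}|U_i-U_j|\le W/\bar n\Big)\to0,
$$
and \eqref{goal} follows.

In case (P), the cluster containing $U_i$ is good unless one of the
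following occurs:
\begin{itemize}
\item[(i)] $|U_j-U_i|\le W/\bar n$ for some $j$ in the block of $i$ with
$|j-i|>g_0$;
\item[(ii)] for some $j\ge1$ with $|j-i|\le g_0$, the points $U_i$ and $U_j$
lie in the same window but in different segments.
\end{itemize}
Treating $j<i$ and $j>i$ separately, we see that (i) has probability at most
$2\beta(g_0)+2mW/\bar n\le2\delta+o(1)$.

To control (ii) we use several scales. Take an admissible $K_1$, and put
$K_{t+1}=W(K_t)$ and $t_0=\lceil2g_0/\delta\rceil$. The windows for $K_t$
are the segments for $K_{t+1}$. Since dyadic partitions are nested, a given
pair $i,j$ satisfies (ii) with $K=K_t$ for at most one $t$. So for each
large $n$ there is a nonrandom $t\le t_0$ for which the expected number of
$i\le n$ satisfying (ii) is at most $2g_0n/t_0\le\delta n$. For this $t$ we
have $\E N''/n\le3\delta+o(1)$. The bound \eqref{s5} holds simultaneously
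for $K_1,\dots,K_{t_0}$, so \eqref{goal} follows. Lemma~1 is proved.

\subsection{Proof of Theorems 2(a) and 3}
Assume \eqref{bdd}. We first treat slowly varying weights.

\begin{lemma}
Assume {\rm(P)} or {\rm(S)}, and \eqref{bdd}. For every bounded nonrandom
real array $b$,
$$
\lim_{\ell\to\infty}\limsup_{n\to\infty}|\Lambda_n(S_\ell^1b)|=0
\quad\mbox{a. s.}
$$
\end{lemma}

\textsc{Proof} of Lemma~3.
We may assume that $|b_{ni}|\le1$. Put $k=[\sqrt\ell\,]$. Over $k$
consecutive ranks, $S^1_\ell b$ varies by at most $2/k$. Hence
$$
|\Lambda_n(S_\ell^1b)|\le2/k+\Psi(\omega_n)/n,\qquad
\Psi(\omega)=\max_s\sum_{(u,\xi)\in\omega}s(u)\xi ,
$$
where $s$ runs over the functions $[0,1]\to\{-1,1\}$ with at most $n/k$
changes of sign. The functional $\Psi$ is subadditive under disjoint unions,
and one point changes it by at most $1$.

Split the indices into residue classes modulo $g+1$, and apply Lemma~2 with
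$m=1$ to each class. After at most $2\gamma(g)n+o(n)$ deletions and
insertions in total, each class becomes an i.~i.~d. sample $\omega^*$ of
size at most $n$. Given its locations, its marks are independent and
centered, and there are at most $2(ek)^{n/k}$ patterns of signs. For
$x_k=2(k^{-1}\log(ek))^{1/2}$, Hoeffding's inequality gives
$$
\Prob(\Psi(\omega^*)>x_kn)\le2(ek)^{n/k}e^{-x_k^2n/2}=2(ek)^{-n/k}.
$$
This is summable in $n$, so
$$
\limsup_{n\to\infty}|\Lambda_n(S_\ell^1b)|\le2/k+2\gamma(g)+(g+1)x_k
\quad\mbox{a. s.}
$$
Letting $\ell\to\infty$ and then $g\to\infty$ proves Lemma~3.

\medskip
Fix $\eps>0$. Let $b$ be the array $c$ clipped at a level $B$ so high that
$\sup_n\|c_n-b_n\|_1\le\eps$. Take $D=D_0$ from Lemma~1 with
$\delta=\eps/B$. For $k\ge1$ put
$(\Pi c)_{ni}=k^{-1}\sum_{j=0}^{k-1}c_{n,i+jD}$. Then
$\Pi=\sum_{\zeta^D=1}S_{kD}^\zeta$, and so
$$
\Lambda_n(c)=\Lambda_n(c-\Pi c)+\Lambda_n(S^1_{kD}c)
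+\sum_{\zeta^D=1,\ \zeta\ne1}\Lambda_n(S_{kD}^\zeta c).
$$
Averages of shifts do not increase $\sum_i|c_{ni}-b_{ni}|$. Hence replacing
$c$ by $b$ in the first two terms costs at most $3\eps$. By Lemma~1,
$\limsup_n|\Lambda_n(b-\Pi b)|\le\eps$ a.~s. for every $k$. Applying
\eqref{Gam} to the last sum, we get a.~s.
$$
\limsup_n|\Lambda_n(c)|\le4\eps+\limsup_n|\Lambda_n(S_{kD}^1b)|
+\sum_{\zeta^D=1,\ \zeta\ne1}\limsup_nR_n(\zeta,kD).
$$
As $k\to\infty$, the second term vanishes by Lemma~3. In Theorem~2(a) the
last sum vanishes by \eqref{aper}. In Theorem~3 it is empty, because $D=1$.
Since $\eps$ is arbitrary, both statements are proved.

\subsection{Proof of Theorem 2(b)}
We let the observations come in very tight groups of $d$. The rank of an
observation modulo $d$ is then its position in its group, and we correlate
$Y$ with that position.

{\it Choice of phases.}
Put $a_{ni}=(S^\zeta_{\ell_n}c)_{ni}$. By (A) there are $\delta>0$ and
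integers $0=n_0<n_1<n_2<\dots$ with $n_{s-1}=o(n_s)$ such that
$\int|a_n|\sigma\ge6\delta$ for $n=n_s$, $s\ge1$. For $1\le i\le n$ choose
$e_{ni}$ of modulus one with $e_{ni}\zeta^ia_{ni}=|a_{ni}|$, and let
$e_{ni}=0$ for $i\le0$. Put
$$
w_{ni}=\frac1{\ell_n}\sum_{j=0}^{\ell_n-1}e_{n,i-j},\qquad
v_{ni}=c_{ni}\operatorname{Re}(\zeta^iw_{ni}).
$$
Then $|w_{ni}|\le1$ and $|w_{n,i+1}-w_{ni}|\le2/\ell_n$. For continuous $f$,
changing the order of summation and using $\ell_n=o(n)$ gives
$\int v_nf=\int|a_n|f+o(1)$. Both $v_n$ and $a_n$ are bounded in $L_q$, so
this extends to all $f\in L_p$. In particular,
\begin{equation}\label{ph}
\int_0^1v_n\sigma\,dt\ge6\delta+o(1),\qquad n=n_s .
\end{equation}
Choose $\eps\in(0,1/25)$ so small that
\begin{equation}\label{ui}
\sup_n\|c_n\|_q\,\|\sigma\mathbf 1_E\|_p\le\delta
\quad\mbox{whenever }|E|\le2\sqrt\eps .
\end{equation}

{\it Construction.}
Let $t_1,t_2,\dots$ be independent and uniform on $[0,1]$. The $j$-th group
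has the locations
$$
u_{jk}=t_j+k\eps2^{-j}/d\pmod1,\qquad k=1,\dots,d,
$$
which lie in the {\it arc} $[t_j,t_j+\eps2^{-j}]\pmod 1$. Let $s$ satisfy
$n_{s-1}<jd\le n_s$. Given $t_1,t_2,\dots$, draw the values $y_{jk}$
independently from the laws
$$
\big(1+\operatorname{Re}(\zeta^kw_{n_s}(u))\,\psi(u,y)\big)\,\nu(dy\mid u),
\qquad u=u_{jk}.
$$
Let $Z_{(j-1)d+1},\dots,Z_{jd}$ be the pairs $(u_{jk},y_{jk})$ in an
independent uniformly random order. Each $u_{jk}$ is uniform and
$\sum_{k=1}^d\zeta^k=0$, so each $Z_i$ has law $\nu$. There are a.~s. no
ties, and the groups are independent. Thus $(Z_i)$ is a $(d-1)$-dependent
$\nu$-sequence. In particular \eqref{B} and \eqref{B2} apply to it.

{\it Ranks.}
Let $n=n_s$. The sample consists of the complete groups
$j<j_*=[n/d]+1$ and fewer than $d$ points of group $j_*$. Call a point of a
complete group {\it exceptional} if it exceeds $1-\eps$ or lies in the arc
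of another complete group. Each point is exceptional with probability at
most $2\eps$. Let $E_n$ be the event that
\begin{itemize}
\item no arc of a complete group contains $0$, and at most $\sqrt\eps\,n$
points are exceptional;
\item $1-\eps<t_{j_*}<1-\eps/2$.
\end{itemize}
The two requirements are independent, so Markov's inequality gives
$$
\Prob(E_n)\ge(1-\eps-2\sqrt\eps)\,\eps/2\ge\eps/4 .
$$
On $E_n$, consider a nonexceptional point $u_{jk}$ of a complete group.
Every other complete group lies entirely on one side of it, and group $j_*$
lies above it. Hence its rank is congruent to $k$ modulo $d$.

Apart from fewer than $d$ points, the locations form a union of $d$ samples,
each of which is i.~i.~d. uniform. So $\sqrt n\max_i|U_{n:i}-i/n|$ is
bounded in probability. Since $\ell_n/\sqrt n\to\infty$, it follows that
$\max_i|w_n(U_{n:i})-w_{ni}|\to0$ in probability.

{\it Conclusion.}
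Let $\mathcal G$ be generated by the $t_j$ and the random orders. By (B),
$$
\E(\Lambda_n(c)\mid\mathcal G)=\frac1{2n}\sum_{i=1}^n
c_{ni}\vartheta_{ni}\,\sigma(U_{n:i}),
$$
where $\vartheta_{ni}\in[-1,1]$ is the coefficient of $\psi$ used for the
point of rank $i$. Discard the exceptional points, group $j_*$, and the
groups with $jd\le n_{s-1}$. On $E_n$, for large $s$, at most
$2\sqrt\eps\,n$ ranks are discarded. On all other ranks,
$\vartheta_{ni}=\operatorname{Re}(\zeta^iw_n(U_{n:i}))$.

By \eqref{B}, \eqref{ui} and H\"older's inequality, replacing every
$\vartheta_{ni}$ by $\operatorname{Re}(\zeta^iw_{ni})$ therefore changes the
right-hand side on $E_n$ by at most $\delta+o(1)$, where $o(1)$ is meant in
probability. By \eqref{B2} and \eqref{ph}, the resulting expression is at
least $3\delta+o(1)$. Finally, (C) shows that
$\Lambda_n(c)-\E(\Lambda_n(c)\mid\mathcal G)\to0$ in probability. Hence
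$$
\liminf_{s\to\infty}\Prob(L_{n_s}-\mu_{n_s}>\delta)\ge\eps/4>0,
$$
and Theorem~2 is proved.

\begin{thebibliography}{99}

\bibitem{aaronson}
\textsc{Aaronson, J., Burton, R., Dehling, H., Gilat, D., Hill, T. and
Weiss, B.} (1996). Strong laws for $L$- and $U$-statistics.
{\it Trans. Amer. Math. Soc.} {\bf 348} 2845--2866.

\bibitem{alex}
\textsc{Alexander, K. S.} (1994). The rate of convergence of the mean length
of the longest common subsequence. {\it Ann. Appl. Probab.} {\bf 4}
1074--1082.

\bibitem{bakl}
\textsc{Baklanov, E.} (2006). On the strong law of large numbers for
$L$-statistics with dependent data. arXiv:math/0609758.

\bibitem{berbee}
\textsc{Berbee, H. C. P.} (1979). {\it Random walks with stationary
increments and renewal theory.} Amsterdam: Mathematisch Centrum.

\bibitem{bhat}
\textsc{Bhattacharya, P. K.} (1974). Convergence of sample paths of
normalized sums of induced order statistics. {\it Ann. Statist.} {\bf 2}
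1034--1039.

\bibitem{chu}
\textsc{Chu, B. M., Huynh, K. P. and Jacho-Ch\'avez, D. T.} (2013).
Functionals of order statistics and their multivariate concomitants with
application to semiparametric estimation by nearest neighbours.
{\it Sankhy\=a B} {\bf 75} 238--292.

\bibitem{gilat}
\textsc{Gilat, D. and Helmers, R.} (1997). On strong laws for generalized
$L$-statistics with dependent data. {\it Comment. Math. Univ. Carolinae}
{\bf 38} 187--192.

\bibitem{grib}
\textsc{Gribkova, N. and Zitikis, R.} (2017). Weighted allocations, their
concomitant-based estimators, and asymptotics. arXiv:1710.03305.

\bibitem{last}
\textsc{Last, G. and Penrose, M.} (2018). {\it Lectures on the Poisson
process.} Cambridge: Cambridge University Press.

\bibitem{parth}
\textsc{Parthasarathy, K. R.} (1961). On the category of ergodic measures.
{\it Illinois J. Math.} {\bf 5} 648--656.

\bibitem{zwet}
\textsc{van Zwet, W. R.} (1980). A strong law for linear functions of order
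statistics. {\it Ann. Probab.} {\bf 8} 986--990.

\bibitem{yang}
\textsc{Yang, S. S.} (1981). Linear combination of concomitants of order
statistics with application to testing and estimation.
{\it Ann. Inst. Statist. Math.} {\bf 33} 463--470.

\end{thebibliography}

\end{document}
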